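# Three Phases in the Regret of a Polarization Tax

Claude

*Autonomous unpublished manuscript*

## Abstract

Borgs, Chayes, Ikeokwu and Vitercik proposed taxing a platform whenever it shows a user some category of content with less than $\gamma$ times the population-average probability. For $n$ users, $k$ categories and $T$ rounds, they proved a regret bound of $\tilde O(n\sqrt{kT})$ under this tax, with no accompanying lower bound. We determine how far that bound can be improved. For independent rewards in $[0,1]$, per-round tax rate $\eta$, and $T\ge k/S$, the minimax regret is $n\sqrt{SkT}$ up to logarithmic factors, where
$$S=(1-\eta)_+ +(1-\gamma)(2-\eta)_+ +(1-\gamma)^2+\frac1n .$$
The tax therefore has three phases, separated at $\eta=1$ and $\eta=2$. In large populations the regret scales as $1$, $\sqrt{1-\gamma}$ and $1-\gamma$ in these phases, respectively. The upper bound is attained by an algorithm that solves one linear program per round. The same rate holds when the tax is assessed once, on the content actually shown, provided $T$ exceeds a constant times $k\min\{1+\eta,k\}^2/S$. In that setting our bound stays finite as $\eta\to\infty$, whereas the earlier bound grows linearly in $\eta$.

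## 1 Introduction

A platform that maximizes engagement tends to narrow the range of content each user sees. A regulator can respond with a prohibition or with a price. Borgs, Chayes, Ikeokwu and Vitercik [4] study both responses in a bandit model with $n$ users and $k$ content categories. Their *cap* (Formulation 1) requires each user to see each category with at least $\gamma$ times its average probability in the population. Their *tax* allows shortfalls and charges $\eta$ per unit. It is assessed either in every round on the platform's distributions (Formulation 2), or at the end on the empirical frequencies (Formulation 3).

The platform must learn its users' preferences while subject to these rules. For the cap, [4] gives upper and lower bounds showing that the regret falls from order $n$ to order $\sqrt n$ as $\gamma$ goes from $0$ to $1$. For the per-round tax, it gives only the upper bound $\tilde O(n\sqrt{kT})$, which depends on neither $\gamma$ nor $\eta$.

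This leaves open how the tax rate affects the difficulty of learning. Since rewards lie in $[0,1]$, one might expect any rate above $1$ to act like the cap. We show that this is false. The rates between $1$ and $2$ form a phase of their own, whose regret differs from that of both the unregulated problem and the cap.

### 1.1 Our contributions

Throughout the paper,
$$S=(1-\eta)_+ +(1-\gamma)(2-\eta)_+ +(1-\gamma)^2+\frac1n. \tag{1}$$
For all $n\ge1$, $k\ge2$, $\gamma\in[0,1]$, $\eta\ge0$ and $T\ge k/S$, we prove that the minimax regret under Formulation 2 is $\tilde\Theta(n\sqrt{SkT})$. The condition on $T$ says that this rate is at least $nk$, the cost of showing every category once to every user. It always holds when $T\ge nk$. For fixed $\eta$, the result reads as follows.

| Tax rate | Minimax regret, up to logarithmic factors |
|---|---|
| $0\le\eta<1$ | $n\sqrt{kT}$ |
| $1\le\eta<2$ | $\big(\sqrt{1-\gamma}\,n+\sqrt n\big)\sqrt{kT}$ |
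| $\eta\ge2$ | $\big((1-\gamma)n+\sqrt n\big)\sqrt{kT}$ |

For example, if $1-\gamma=n^{-1/2}$, the dependence on the population is $n$, $n^{3/4}$ and $n^{1/2}$ in the three phases. Formula (1) also describes both transitions, because our constants do not depend on any parameter.

**Regret lower bounds.** Theorem 4.3 gives the lower bound $\Omega(n\sqrt{SkT})$, with no logarithmic loss. It shows that the bound of [4] is tight, up to logarithms, whenever $\eta$ or $\gamma$ is at most a constant below $1$.

*Key challenge.* The usual hard instances have all means near $1/2$, and on them a platform facing $\eta\ge1$ simply complies. For the middle phase we use a polarized population in which it is barely worthwhile to pay the tax on a small volume of niche content. The platform must then learn each niche user's taste from only about $(1-\gamma)T$ samples, and we show that collecting more is too expensive.

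**Regret upper bounds.** Our algorithm, Pooled-UCB, matches the lower bound up to logarithmic factors (Theorem 4.1). A new algorithm is needed: the Penalty-UCB algorithm of [4] has worst-case regret $\Omega(n\sqrt{kT})$ for every $\gamma$ and $\eta$ once $T\ge\max\{k,8\}$ (Proposition 4.2).

*Key challenge.* To improve on order $n$, the platform must pool observations across users. Under a tax, some users may almost never see a given category, so its population mean cannot be estimated accurately. We instead compare the proposed audience of each category with its past audience. We then show that near-optimal recommendations violate the cap mostly where rewards have low variance.

**Taxing the empirical distribution.** In our units, the bound of [4] for Formulation 3 is $\tilde O(n\sqrt{kT}+\eta nk\sqrt T)$. We improve it to $\tilde O(n\sqrt{SkT}+nk\min\{1+\eta,k\})$. This is optimal up to logarithms once $T$ exceeds a constant times $k\min\{1+\eta,k\}^2/S$ (Theorem 4.9).

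### 1.2 Related work

The closest work is [4], which builds on the constrained bandit model of Celis et al. [5]. We know of no earlier lower bound for either tax formulation, and of no later improvement to the upper bounds.

Fang, Li and Samorodnitsky [8] study a single-user bandit with a linear penalty for missing fixed quotas. Their gap-free bounds do not vary with the penalty rates, which they treat as constants. In our setting the quotas depend on what all the other users are shown, and this coupling produces the middle phase. Pooling across heterogeneous users also appears in personalized federated bandits [13, 14], where rewards mix local and global means, and in collaborative linear bandits [12]. These models have no penalty.

We use several known techniques:

- Our testing lemma follows the hidden-arm argument of Auer et al. [3].
- Variance-dependent confidence intervals are as in Audibert et al. [2].
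- The repair step in Lemma 3.2 adapts the rounding of transport plans by Altschuler et al. [1].
- The tracking rule and its error bound are known [6, 7, 10].

That a large enough linear penalty enforces a constraint exactly is classical [11].

## 2 Notation and model

We write $x_+=\max\{x,0\}$ and $\alpha=1-\gamma$. The notation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$. A tilde hides powers of $\Lambda=\ln(5nkT^2)$. Norms, absolute values and inner products of matrices are entrywise.

**Problem definition.** In each of $T$ rounds, the platform shows each user $i\in[n]$ one arm $j\in[k]$, where $k\ge2$. It observes a reward in $[0,1]$ drawn from a fixed unknown distribution with mean $\mu_{ij}$. Rewards are independent across users and rounds. The variance of this reward is at most $v_{ij}=\mu_{ij}(1-\mu_{ij})$.

**Profiles.** A *profile* is an $n\times k$ matrix $p$ whose rows are probability distributions. Let $\bar p_j=\frac1n\sum_ip_{ij}$. The *deficits*, *surpluses* and total *violation* of $p$ are
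$$d_{ij}=(\gamma\bar p_j-p_{ij})_+,\qquad e_{ij}=(p_{ij}-\gamma\bar p_j)_+,\qquad V(p)=\sum_{i,j}d_{ij}\le n.$$
They satisfy
$$\sum_j(e_{ij}-d_{ij})=\alpha,\qquad \sum_i(e_{ij}-d_{ij})=\alpha n\bar p_j. \tag{2}$$
A profile is *compliant* if $V(p)=0$. Its payoff and its gap are
$$F(p)=\langle\mu,p\rangle-\eta V(p),\qquad \Delta(p)=\max_qF(q)-F(p).$$
The function $\Delta$ is convex.

**Formulation 2.** Let $p^t_{ij}$ be the probability, given the history, that user $i$ sees arm $j$ in round $t$. The regret is $\mathbb E\sum_t\Delta(p^t)$.

**Formulation 3.** Let $\hat p_{ij}$ be the fraction of rounds in which user $i$ saw arm $j$. The platform pays $\eta TV(\hat p)$ at the end. (The parameter called $\eta$ in Formulation 3 of [4] is our $\eta T$. This choice puts the two taxes on the same scale.) The expected payoff is $T\,\mathbb EF(\hat p)$. A platform that knows $\mu$ therefore does best with a fixed schedule, and the regret is
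$$T\,\mathbb E\Delta(\hat p)-G,\qquad G=T\min\{\Delta(q): q\text{ a profile with } Tq\text{ integral}\}. \tag{3}$$

We write $R_2^*$ and $R_3^*$ for the minimax regrets in the two formulations.

## 3 When paying the tax is worthwhile

We first show why a tax rate above $1$ need not produce compliance.

**Example 3.1.** Let $k=2$ and $\gamma<1$. A fraction $\beta<1$ of the users have means $(1,0)$ and the rest have means $(0,1)$. Suppose that $1/2\le\gamma\beta<1/\eta$. Such parameters exist for every $\eta<2$.

In a compliant profile, at least a $\gamma\beta\ge1/2$ share of the exposure of arm 2 goes to users who dislike it. So showing arm 1 to everyone is optimal among compliant profiles.

Now show arm 2 with probability $\alpha$ to the users who like it, and to nobody else. This creates no deficit on arm 1, so the platform is taxed only on arm 2. The payoff rises by $(1-\beta)n\alpha(1-\eta\gamma\beta)>0$.

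The example uses a volume of order $\alpha$ and extreme means. The next lemma shows that profitable violations are always limited in this way. Let
$$s=(1-\eta)_++\alpha(2-\eta)_+,\qquad\text{so that } S=s+\alpha^2+1/n.$$

**Lemma 3.2.** *For every profile $p$ there is a compliant profile $p'$ with $\bar p'=\bar p$ and*
$$\langle v,|p-p'|\rangle\le 2sn+2\Delta(p).$$
*If $\eta\ge2$, then also $F(p')\ge F(p)$, so some optimal profile is compliant.*

The proof is in Appendix A.

## 4 Regret analysis

### 4.1 Regret analysis for Formulation 2

#### 4.1.1 Regret upper bound

In each round $t\le k$, Pooled-UCB shows arm $t$ to everyone. Before each later round it computes the following quantities.

- $W_{ij}=\sum_{u<t}p^u_{ij}$ is the planned exposure so far, and $\bar W_j=\frac1n\sum_iW_{ij}$. The ratios $\theta_{ij}=W_{ij}/\bar W_j$ describe the past audience of arm $j$.
- $M_j$ is the total reward collected from arm $j$, over all users.
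- $N_{ij}$ and $\hat\mu_{ij}$ are the number and the average of the rewards observed for the pair $(i,j)$.
- $\tilde\mu_{ij}$ and $w_{ij}$ are the midpoint and half-length of the interval
$$I_{ij}=\Big\{x\in[0,1]:\ |x-\hat\mu_{ij}|\le\sqrt{2x(1-x)\Lambda/N_{ij}}+\Lambda/N_{ij}\Big\}.$$

The estimated payoff and the exploration bonus of a profile $q$ are
$$\hat F(q)=\sum_j\frac{\bar q_j}{\bar W_j}M_j+\sum_{i,j}(q_{ij}-\theta_{ij}\bar q_j)\tilde\mu_{ij}-\eta V(q),$$
$$B(q)=\sum_j\frac{\bar q_j}{\bar W_j}\Big(2\sqrt{n\bar W_j\Lambda}+2n\Lambda\Big)+\sum_{i,j}w_{ij}b_{ij}(q),$$
where
$$b_{ij}(q)=\begin{cases}|q_{ij}-\gamma\bar q_j|+|\theta_{ij}-\gamma|\,\bar q_j&\text{if }\theta_{ij}\ge\frac12\text{ and }2w_{ij}\le\eta,\\ q_{ij}+\theta_{ij}\bar q_j&\text{otherwise.}\end{cases}$$
Individual estimates enter $\hat F$ only to the extent that the audience of an arm under $q$ differs from its past audience.

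The algorithm chooses $p^t$ to maximize $\hat F+B$, breaking ties by a fixed rule. The maximum is over all profiles if $\eta<2$, and over compliant profiles if $\eta\ge2$. This is a linear program. Indeed, $|q_{ij}-\gamma\bar q_j|=q_{ij}-\gamma\bar q_j+2d_{ij}(q)$, so the objective is a linear function minus a nonnegative combination of deficits.

Arms are then selected by one of two rules.

- *Sampling*, for Formulation 2: draw each user's arm independently from the corresponding row of $p^t$.
- *Tracking*, for Formulation 3: show user $i$ an arm that maximizes $W_{ij}+p^t_{ij}-N_{ij}$.

**Theorem 4.1.** *For all parameters and instances, and under either rule, Pooled-UCB satisfies*
$$\mathbb E\sum_{t=1}^T\Delta(p^t)\lesssim \Lambda\, n\sqrt{SkT}+\Lambda^2nk.$$
*In particular, $R_2^*=\tilde O(n\sqrt{SkT})$ when $T\ge k/S$.*

For $\eta\ge2$ the algorithm is always compliant, so the bound also applies under the cap. The next result shows that Penalty-UCB does not benefit from a stricter tax.

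**Proposition 4.2.** *For all $\gamma$, $\eta$ and $T\ge\max\{k,8\}$, Penalty-UCB has regret at least $n\sqrt{kT}/32$ on some instance.*

Both proofs are in Appendix B.

#### 4.1.2 Regret lower bound

To cover both formulations, we allow a policy to choose $p^t$ at random from the past, and then to draw arms with marginals $p^t$. Let $P=\frac1T\sum_tp^t$. Under Formulation 2, convexity shows that the regret is at least $T\,\mathbb E\Delta(P)$. Under Formulation 3, we take $p^t$ to be the $0/1$ matrix of the arms played, so that $P=\hat p$.

**Theorem 4.3.** *There is a universal $c>0$ such that, if $T\ge k/S$, every policy has an instance with Bernoulli rewards on which*
$$T\,\mathbb E\Delta(P)\ge c\,n\sqrt{SkT}.$$
*In particular, $R_2^*\ge c\,n\sqrt{SkT}$.*

The theorem follows from four lemmas, proved in Appendix C. Each holds for every policy, and $\epsilon>0$ is the advantage of a hidden best arm. The first contains two classical bounds.

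**Lemma 4.4.** *Let $\epsilon\le1/4$.*

*(a) If $\epsilon^2nT\le k/128$, some instance has $\mathbb E\Delta(P)\ge\epsilon n/8$.*

*(b) If $\epsilon^2T\le k/128$, some instance has $\mathbb E\Delta(P)\ge(\epsilon/8-\eta)n$.*

The second accounts for the personalization that is free of tax.

**Lemma 4.5.** *If $\alpha^2n\ge2^9$, $\epsilon\le\min\{\eta,1/4\}$ and $\epsilon^2T\le k/128$, some instance has $\mathbb E\Delta(P)\ge\epsilon\alpha n/16$.*

The third produces the middle phase. Its instance is a version of Example 3.1 in which the reward from niche content just offsets the tax. Samples of the niche arms are scarce, so the hidden advantage can be as large as $\sqrt{(2-\eta)k/(\alpha T)}$, up to a constant.

**Lemma 4.6.** *Let $1/2\le\eta<2$ and $\delta=2-\eta$. Suppose that $n\ge2^{16}$, $0<\alpha\le\delta/4$, $1/n\le\delta/4$, $\epsilon\le\delta/16$ and $\epsilon^2\alpha T\le2^{-14}\delta k$. Then some instance has $\mathbb E\Delta(P)\ge\epsilon\alpha n/100$.*

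In the last, the platform can afford the tax on both mainstream and niche content, so a constant share of each niche user's feed is at stake.

**Lemma 4.7.** *Let $\delta=1-\eta>0$. Suppose that $n\ge2^{16}$, $\alpha\le1/64$, $1/n\le\delta/4$, $\epsilon\le\min\{\eta,\delta/16\}$ and $\epsilon^2T\le2^{-9}\delta k$. Then some instance has $\mathbb E\Delta(P)\ge\epsilon n/100$.*

*Proof of Theorem 4.3.* Let $\omega=\sqrt{k/T}$, so that $\omega\le\sqrt S\le\sqrt5$. We need an instance with $\mathbb E\Delta(P)\gtrsim n\omega\sqrt S$. Use the first case below that applies.

1. If $nS\le2^{24}$, apply Lemma 4.4(a) with $\epsilon=\omega/(16\sqrt n)$.
2. If $\eta\le2^{-8}\omega$, apply Lemma 4.4(b) with $\epsilon=\omega/16$.
3. If $\alpha^2\ge2^{-15}S$, then $\alpha^2n\ge2^9$. Apply Lemma 4.5 with $\epsilon=2^{-8}\omega<\eta$.

If none of these applies, then $1/n<2^{-24}S$ and $\alpha^2<2^{-15}S$. Hence $n\ge2^{16}$, $\alpha\le1/64$ and $s\ge S/2$.

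4. If $\delta=1-\eta\ge S/4$, apply Lemma 4.7 with $\epsilon=2^{-8}\omega\sqrt\delta$. Here $\epsilon<\eta$, and $\omega\le2\sqrt\delta$ gives $\epsilon\le\delta/16$.
5. Otherwise, $\delta=2-\eta$ satisfies $\alpha\delta\ge S/4>(1-\eta)_+$. It follows that $\alpha>0$, $\eta>1-2\alpha>1/2$ and $\max\{\alpha,1/n\}\le\delta/4$. Apply Lemma 4.6 with $\epsilon=2^{-8}\omega\sqrt{\delta/\alpha}$. Here $\omega\le2\sqrt{\alpha\delta}$ gives $\epsilon\le\delta/16$.

In each case the resulting bound is at least a universal constant times $n\omega\sqrt S$. ∎

### 4.2 Regret analysis for Formulation 3

The term $\eta nk\sqrt T$ in the bound of [4] comes from the tax on sampling noise. Tracking removes most of this noise. When $\eta$ is large, a short final phase removes the remaining tax entirely. Let $\lambda=\min\{1+\eta,k\}$.

**Lemma 4.8.** *Let profiles $p^1,p^2,\dots$ be revealed online, all compliant if $\eta\ge2$. There is a schedule that tracks them for a predetermined number $T'\le T$ of rounds and achieves*
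$$T\Delta(\hat p)\le\sum_{t\le T'}\Delta(p^t)+6nk\lambda.$$
*If $\eta>k$, the schedule pays no tax.*

The proof is in Appendix D.

**Theorem 4.9.** *For all parameters,*
$$R_3^*\lesssim\Lambda\,n\sqrt{SkT}+\Lambda^2nk+nk\lambda.$$
*There is a universal $C$ such that $R_3^*=\tilde\Theta(n\sqrt{SkT})$ whenever $T\ge Ck\lambda^2/S$.*

*Proof.* The upper bound follows from (3), Theorem 4.1 and Lemma 4.8, since $G\ge0$. For the lower bound, apply Lemma 4.8 to a constant sequence of optimal profiles, chosen compliant when $\eta\ge2$ by Lemma 3.2. This gives $G\le6nk\lambda$. By (3) and Theorem 4.3, $R_3^*\ge c\,n\sqrt{SkT}-6nk\lambda$. For large enough $C$, the second term is at most half the first. ∎

## 5 Conclusions and discussion

The tax rate determines both what an informed platform chooses to show and how hard that choice is to learn. A rate of twice the reward range makes compliance optimal on every instance, and no smaller rate does so for all $\gamma$. Between one and two times the reward range, the tax permits a small volume of highly targeted content. Learning to target that content is what raises the factor $1-\gamma$ to $\sqrt{1-\gamma}$.

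Our bounds differ by a factor of $O(\Lambda^2)$, and we have not determined the regret for $T<k/S$. For Formulation 3, we do not know whether the additive term $nk\lambda$ can be reduced to $nk$. It would also be useful to know how the phases change when the tax is nonlinear in the deficit.

## Appendix A. Proofs about paying the tax (Section 3)

*Proof of Lemma 3.2.* Write $V=V(p)$, and let $q$ be any compliant profile. The positive and negative parts of $p-q$ have equal mass, and $v_{ij}\le\mu_{ij}\le1-v_{ij}$. Hence $\langle\mu,p-q\rangle\le\frac12\|p-q\|_1-\langle v,|p-q|\rangle$, or equivalently
$$\langle v,|p-q|\rangle+F(p)-F(q)\le\tfrac12\|p-q\|_1-\eta V. \tag{4}$$
We also have $F(q)-F(p)\le\Delta(p)$.

First let every row of $q$ equal $\bar p$. Then $\frac12\|p-q\|_1=\sum_{i,j}(\bar p_j-p_{ij})_+\le V+\alpha n$, so
$$\langle v,|p-q|\rangle+(\eta-1)V\le\alpha n+\Delta(p). \tag{5}$$
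If $\eta\le3/2$, then $\alpha+(1-\eta)_+\le2s$. Since $V\le n$, we may take $p'=q$.

Suppose now that $\eta>3/2$. Then (5) gives $V\le2\alpha n+2\Delta(p)$. With the convention $0/0=0$, define
$$r_i=\frac{\sum_jd_{ij}}{\sum_je_{ij}},\qquad c_j=\frac{\sum_id_{ij}}{\sum_ie_{ij}},\qquad U_{ij}=\max\{r_i,c_j\}\,e_{ij}.$$
By (2), $r_i$ and $c_j$ lie in $[0,1]$, so $0\le U_{ij}\le e_{ij}$. Also $\|U\|_1\le2V$, and all row and column sums of $U-d$ are nonnegative.

Let $H\ge0$ have the same row and column sums as $U-d$. For instance, take their normalized outer product, or zero if they vanish. Put $p'=p+d-U+H$. This matrix has the same row and column sums as $p$, and
$$p'_{ij}=\gamma\bar p_j+(e_{ij}-U_{ij})+H_{ij}\ge\gamma\bar p_j.$$
So $p'$ is a compliant profile. Moreover $\frac12\|p-p'\|_1=\sum_{i,j}(p_{ij}-p'_{ij})_+\le\|U\|_1\le2V$. By (4),
$$\langle v,|p-p'|\rangle+F(p)-F(p')\le(2-\eta)V.$$
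If $\eta\ge2$, the right side is nonpositive, which gives both claims. If $3/2<\eta<2$, it is at most $2sn+\Delta(p)$, which gives the first claim. ∎

## Appendix B. Proofs about the regret upper bound (Section 4.1.1)

We begin with the known bound for tracking [6, 7], and include its short proof.

**Claim B.1.** *Under tracking, $-1\le W_{ij}-N_{ij}\le\ln k$ after every round.*

*Proof.* Fix a user and let $x_j=W_{ij}-N_{ij}$, so that $\sum_jx_j=0$. Each round adds a probability vector to $x$ and subtracts $1$ from a largest coordinate. That coordinate is positive, which gives the lower bound.

For the upper bound, we show by induction that the average of $x$ over any $r$ arms is at most $h_r=\sum_{l=r+1}^k1/l$. If the set contains the chosen arm, its sum does not increase. Otherwise, compare it with the set obtained by adding the chosen arm, just before the subtraction. The larger set has at least as large an average, and that average is at most $h_{r+1}+1/(r+1)=h_r$. Finally, $h_1\le\ln k$. ∎

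**Claim B.2.** *Under either rule, with probability at least $1-1/T$, the following hold in every round $t>k$:*
$$|\hat F(q)-F(q)|\le B(q)\ \text{ for all }q,\qquad w_{ij}\lesssim\sqrt{v_{ij}\Lambda/W_{ij}}+\Lambda/W_{ij}\ \text{ for all }i,j.$$

*Proof.* We use Freedman's inequality [9] in the following form. Consider a martingale that starts at $0$ and has increments in $[-1,1]$, and fix $a>0$. With probability at least $1-2\exp(-\Lambda)$, its absolute value is at most $\sqrt{2a\Lambda}+\Lambda$ at all times when the sum of conditional variances is at most $a$.

*Individual means.* Apply this inequality to the first $N$ rewards of each pair $(i,j)$, for each $N\le T$. Except with probability $2nkT\exp(-\Lambda)$, we always have $\mu_{ij}\in I_{ij}$.

For $x\in I_{ij}$, put $y=|x-\mu_{ij}|$ and $\ell=\Lambda/N_{ij}$. Since $x(1-x)\le v_{ij}+y$, we get $y\le2\sqrt{2\ell v_{ij}}+\sqrt{2\ell y}+2\ell$. Hence $w_{ij}\lesssim\sqrt{\ell v_{ij}}+\ell$.

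*Counts.* Under sampling, $\exp(W_{ij}/2-N_{ij})$ is a supermartingale starting at $1$. Except with probability $nk\exp(-\Lambda)$, we therefore always have $N_{ij}\ge W_{ij}/2-\Lambda$. Under tracking this follows from Claim B.1.

If $W_{ij}\ge4\Lambda$, then $N_{ij}\ge W_{ij}/4$. Otherwise $w_{ij}\le1/2\le2\Lambda/W_{ij}$. This proves the bound on $w_{ij}$.

*Pooled rewards.* Reveal the users one at a time within each round. Under sampling, $M_j-\sum_iW_{ij}\mu_{ij}$ is a martingale whose conditional variances sum to at most $n\bar W_j$.

Under tracking, use the martingale $M_j-\sum_iN_{ij}\mu_{ij}$ instead. By Claim B.1, its conditional variances sum to at most $n(\bar W_j+1)/4\le n\bar W_j$, and it differs from $M_j-\sum_iW_{ij}\mu_{ij}$ by at most $n\Lambda$.

Apply Freedman's inequality with $a=n,2n,\dots,Tn$, and note that $\lceil\bar W_j\rceil\le2\bar W_j$. Except with probability $2kT\exp(-\Lambda)$,
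$$\Big|M_j-\sum_iW_{ij}\mu_{ij}\Big|\le2\sqrt{n\bar W_j\Lambda}+2n\Lambda.$$

The three failure probabilities sum to at most $1/T$. Finally,
$$\hat F(q)-F(q)=\sum_j\frac{\bar q_j}{\bar W_j}\Big(M_j-\sum_iW_{ij}\mu_{ij}\Big)+\sum_{i,j}(q_{ij}-\theta_{ij}\bar q_j)(\tilde\mu_{ij}-\mu_{ij}),$$
and $|q_{ij}-\theta_{ij}\bar q_j|\le b_{ij}(q)$ in both cases of the definition. ∎

From now on, sums over rounds run over $k<t\le T$. Suppose that $x_t\in[0,1]$ and $X_t=1+\sum_{k<u<t}x_u$. Then $X_{t+1}\le2X_t$, and comparison with integrals gives
$$\sum_{t\le\tau}\frac{x_t}{\sqrt{X_t}}\le3\sqrt{X_{\tau+1}},\qquad\sum_t\frac{x_t}{X_t}\le2\ln X_{T+1},\qquad\sum_{t>u}\frac{x_t}{X_t^{3/2}}\le\frac6{\sqrt{X_u}}. \tag{6}$$

Let $b^\circ_{ij}$ be defined like $b_{ij}$, but without the condition $2w_{ij}\le\eta$. The next claim charges the bonus of a pair to the amount of personalization that the pair has received.

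**Claim B.3.** *For every pair $(i,j)$,*
$$\sum_t\frac{b^\circ_{ij}(p^t)}{\sqrt{W^t_{ij}}}\lesssim Q_{ij}+\alpha\sqrt{\bar W_j^{T+1}},\qquad\text{where }Q_{ij}=\sum_t\frac{|p^t_{ij}-\bar p^t_j|}{\sqrt{\bar W^t_j}}.$$

*Proof.* Drop the indices $i,j$, write the round as a subscript, and let $y_t=|p_t-\bar p_t|$. We have $|\theta_t-1|\bar W_t\le\sum_{u<t}y_u$. Exchanging the order of summation and using (6) gives
$$\sum_t\frac{|\theta_t-1|\,\bar p_t}{\sqrt{\bar W_t}}\le\sum_uy_u\sum_{t>u}\frac{\bar p_t}{\bar W_t^{3/2}}\le6Q. \tag{7}$$

If $\theta_t\ge1/2$, then $W_t\ge\bar W_t/2$ and $b^\circ\le y_t+|\theta_t-1|\bar p_t+2\alpha\bar p_t$. By (6) and (7), these rounds satisfy the claimed bound.

If $\theta_t<1/2$, the summand is $p_t/\sqrt{W_t}+\sqrt{\theta_t}\,\bar p_t/\sqrt{\bar W_t}$. Since $\sqrt{\theta_t}\le2|\theta_t-1|$, the second terms sum to at most $12Q$. For the first terms, let $\tau$ be the last round with $\theta_\tau<1/2$. Then
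$$\tfrac12\bar W_\tau\le\sum_{u<\tau}y_u\le Q\sqrt{\bar W_\tau}.$$
By (6), $\sum_{t\le\tau}p_t/\sqrt{W_t}\le3\sqrt{2W_\tau}\le3\sqrt{\bar W_\tau}\le6Q$. ∎

*Proof of Theorem 4.1.* The first $k$ rounds cost at most $nk$. Every round costs at most $3n$, because either $\eta<2$ or $p^t$ is compliant. So the failure event of Claim B.2 contributes at most $3n$.

Assume that it does not occur, and let $R=\sum_{t>k}\Delta(p^t)$. By Lemma 3.2, the set over which the algorithm maximizes contains an optimal profile. Hence $\Delta(p^t)\le2B(p^t)$.

Since $\sum_j\bar W_j^{T+1}=T$, (6) gives
$$\sum_{t,j}\frac{\bar p^t_j}{\sqrt{\bar W^t_j}}\le3\sqrt{kT},\qquad\sum_{t,j}\frac{\bar p^t_j}{\bar W^t_j}\le2k\Lambda. \tag{8}$$
So the first sum in $B$ contributes $O(\sqrt{nkT\Lambda}+nk\Lambda^2)$ in total.

For the second sum, both cases of the definition satisfy $b_{ij}(q)\le q_{ij}+3\theta_{ij}\bar q_j$. By (6),
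$$\sum_{t,i,j}\frac{\Lambda}{W^t_{ij}}\,b_{ij}(p^t)\le\Lambda\sum_{t,i,j}\Big(\frac{p^t_{ij}}{W^t_{ij}}+\frac{3\bar p^t_j}{\bar W^t_j}\Big)\lesssim nk\Lambda^2. \tag{9}$$
Similarly, using $\sum_i\sqrt{\theta_{ij}}\le n$, we get $\sum_{t,i,j}b_{ij}(p^t)/\sqrt{W^t_{ij}}\lesssim n\sqrt{kT}$. This proves the theorem when $\eta<1/2$, because then $S\ge1/2$.

Now let $\eta\ge1/2$. Whenever $b_{ij}\ne b^\circ_{ij}$, we have $w_{ij}>1/4$. Claim B.2 then forces $W_{ij}\lesssim\Lambda$, so $w_{ij}\lesssim\Lambda/W_{ij}$ and the term is covered by (9). Claims B.2 and B.3 therefore give
$$R\lesssim\sqrt{nkT\Lambda}+\alpha n\sqrt{kT\Lambda}+nk\Lambda^2+\sqrt\Lambda\sum_{i,j}\sqrt{v_{ij}}\,Q_{ij}. \tag{10}$$

Let $q^t$ be the compliant profile that Lemma 3.2 assigns to $p^t$. Since $\bar q^t=\bar p^t$,
$$\sum_i|q^t_{ij}-\bar p^t_j|=2\sum_i(\bar p^t_j-q^t_{ij})_+\le2\alpha n\bar p^t_j,\qquad\sum_i|p^t_{ij}-q^t_{ij}|\le2n\bar p^t_j.$$
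The triangle inequality, Cauchy–Schwarz, (8) and Lemma 3.2 now give
$$\begin{aligned}\sum_{i,j}\sqrt{v_{ij}}\,Q_{ij}&\le6\alpha n\sqrt{kT}+\Big(\sum_t\langle v,|p^t-q^t|\rangle\Big)^{1/2}\Big(\sum_{t,j}\frac{2n\bar p^t_j}{\bar W^t_j}\Big)^{1/2}\\&\lesssim\alpha n\sqrt{kT}+\sqrt{(snT+R)\,nk\Lambda}.\end{aligned}$$
Substituting into (10) yields $R\lesssim\Lambda n\sqrt{SkT}+\Lambda^2nk+\Lambda\sqrt{nkR}$. Solving for $R$ completes the proof. ∎

*Proof of Proposition 4.2.* Penalty-UCB shows every arm once. It then maximizes $F$ with $\mu_{ij}$ replaced by the index $\hat\mu_{ij}+\sqrt{\ell/N_{ij}}$, for a fixed logarithmic factor $\ell\ge1$.

Let $\omega=\sqrt{k/T}\le1$. Give every user the deterministic reward $1$ on arm 1 and $1-\epsilon_j$ on arm $j>1$. Choose the $\epsilon_j\in[\omega/4,\omega/2]$ generically, so that the indices of different arms never tie. By induction, all users have the same indices in every round, and the unique maximizer shows everyone the arm with the largest index.

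Suppose that arm 1 is played more than $3T/4+1$ times. Then some arm $j$ is played at most $T/(4(k-1))\le T/(2k)$ times. Comparing indices at the last play of arm 1 gives
$$\epsilon_j\ge\sqrt{2k/T}-\sqrt{4/(3T)}>\omega/2,$$
a contradiction. So the regret is at least $n(\omega/4)(T/4-1)\ge n\sqrt{kT}/32$. ∎

## Appendix C. Proofs about the regret lower bound (Section 4.1.2)

**The instances.** Call arm 1 *mainstream* and the arms in $J=\{2,\dots,k\}$ *niche*. Write $p_i(J)=\sum_{j\in J}p_{ij}$. Split the users into a set $\mathcal A$ of size $m$ and its complement $\mathcal B$.

Users in $\mathcal B$ have reward $1$ on arm 1 and $0$ elsewhere. Each $i\in\mathcal A$ has a hidden arm $z_i\in[k]$ and Bernoulli rewards with means
$$\mu_{ij}=\sigma+D\,\mathbf 1\{j\in J\}+\epsilon\big(\mathbf 1\{z_i=j\}-\mathbf 1\{z_i=1\}\big). \tag{11}$$
Here $0\le D\le1-2\sigma$ and $0<\epsilon\le\sigma/2$. The mean of arm 1 does not depend on $z_i$, so only the niche arms carry information.

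**Claim C.1.** *Suppose that the users in a set $I\subseteq\mathcal A$ share one uniformly random hidden arm $z$, and that all other reward distributions are fixed. Let $Z=T\sum_{i\in I}P_i(J)$. If $\epsilon^2M\le\sigma k/64$, every estimator $\hat z$ satisfies*
$$\Pr[\hat z=z\text{ and }Z\le M]\le3/4.$$

*Proof.* Stop the interaction just before arms are played in the first round that would take $\sum_t\sum_{i\in I}p^t_i(J)$ above $M$. The disjoint events $\{\hat z=j,\ Z\le M\}$ are determined by the stopped transcript. Let $\mathbb P_j$ be its law when $z=j$. Let $\mathbb P_0$ be its law when the $\epsilon$ term in (11) is deleted for the users in $I$.

Under $\mathbb P_0$, these users receive at most $M$ niche samples in expectation. Each niche arm differs from its null distribution under exactly two values of $z$. The divergence per sample is at most $4\epsilon^2/\sigma$, by the bound $\mathrm{KL}(\mathrm{Ber}(x),\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$. The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le8M\epsilon^2/\sigma$.

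By Pinsker's and Jensen's inequalities, the probability in the claim is at most $1/k+\sqrt{4M\epsilon^2/(\sigma k)}\le3/4$. ∎

In the proofs below, expectations include the draw of the hidden arms. A lower bound on this average implies the same bound for some instance.

*Proof of Lemma 4.4.* Take $\mathcal A=[n]$, $\sigma=1/2$ and $D=0$.

(a) Give all users the same uniform hidden arm $z$. Showing $z$ to everyone is compliant, so $\Delta(P)\ge\epsilon n(1-\bar P_z)$. Apply Claim C.1 with $M=nT$ and $\hat z=\arg\max_j\bar P_j$. With probability at least $1/4$ we have $\hat z\ne z$, and then $\bar P_z\le1/2$.

(b) Draw the hidden arms independently. Full personalization pays at most $\eta n$ in tax, so $\Delta(P)\ge\epsilon\sum_i(1-P_{i,z_i})-\eta n$. Apply the argument of (a) to each user with $M=T$, conditioning on the other hidden arms. ∎

**Common notation.** From now on, the $z_i$ are independent and uniform, and we apply Claim C.1 to one user at a time. Let $\rho_j$ be the fraction of $\mathcal A$ with $z_i=j$, and let $\xi=\max_j\rho_j-\min_j\rho_j$. Since $\xi^2\le2\sum_j(\rho_j-1/k)^2$, we have $\mathbb E\xi\le\sqrt{2/m}$.

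For a profile $p$, let
$$X=\sum_{i\in\mathcal A}p_i(J),\qquad Y=\sum_{i\in\mathcal B}p_i(J),\qquad g=\frac{\gamma m}n,\qquad h=\frac{\gamma(n-m)}n.$$
Let $V_{\mathcal A}$ and $V_{\mathcal B}$ be the total deficits of the two groups. We write "const" for quantities that may depend on the instance but not on $p$. Then
$$\langle\mu,p\rangle=\text{const}+DX-Y-\epsilon\sum_{i\in\mathcal A}\sum_{j\ne z_i}p_{ij}. \tag{12}$$
Summing $\gamma\bar p_j-p_{ij}$ over $\mathcal B\times J$ gives
$$V_{\mathcal B}\ge h(X+Y)-Y,\qquad\text{with equality if }Y=0. \tag{13}$$
Let $L=\sum_{i\in\mathcal A}\sum_{j\ne z_i}e_{ij}$ be the surplus placed on wrong arms. Since $p_{ij}=\gamma\bar p_j+e_{ij}-d_{ij}$,
$$\sum_{i\in\mathcal A}\sum_{j\ne z_i}p_{ij}\ge\gamma m\big(1-\langle\rho,\bar p\rangle\big)+L-V_{\mathcal A},\qquad\text{with equality if }V_{\mathcal A}=0. \tag{14}$$

Finally, let $\hat z_i=\arg\max_je_{ij}(P)$, and let $K$ count the users in $\mathcal A$ with $\hat z_i\ne z_i$. Each such user has at least half of their surplus on wrong arms. By (2), every user's total surplus is at least $\alpha$. Therefore
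$$L(P)\ge\alpha K/2. \tag{15}$$

*Proof of Lemma 4.5.* Take $\mathcal A=[n]$, $\sigma=1/2$ and $D=0$. By (12), (14) and $\epsilon\le\eta$,
$$F(p)\le\text{const}+\epsilon\gamma n\langle\rho,\bar p\rangle-\epsilon L,$$
with equality for compliant $p$. The profile $q_{ij}=\gamma\rho_j+\alpha\mathbf 1\{j=z_i\}$ is compliant and has $L=0$. Hence
$$\Delta(P)\ge F(q)-F(P)\ge\epsilon(\alpha K/2-n\xi).$$
Claim C.1 with $M=T$ gives $\mathbb EK\ge n/4$. Also $\mathbb E\xi\le\sqrt{2/n}\le\alpha/16$. The lemma follows. ∎

*Proof of Lemma 4.6.* Take $m=\lfloor n/2\rfloor$, $\sigma=\delta/8$ and $D=h\eta$. Then $g\le1/2$ and $(1-\alpha)/2\le h\le(1+1/n)/2$. Consequently
$$D\le(1+1/n)(1-\delta/2)\le1-2\sigma,$$
so the instance is valid. Also
$$\Gamma:=1-(1-h)\eta\ge1-(1+\alpha)(1-\delta/2)\ge\delta/4.$$

*Step 1: the payoff.* Combine (12), (13) and (14). The terms in $X$ cancel by the choice of $D$, leaving
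$$F(p)\le\text{const}+\epsilon\gamma m\langle\rho,\bar p\rangle-\Gamma Y-(\eta-\epsilon)V_{\mathcal A}-\epsilon L. \tag{16}$$
Equality holds if $Y=V_{\mathcal A}=0$. Both $\Gamma$ and $\eta-\epsilon$ are at least $2\epsilon$.

*Step 2: a comparison profile.* Let
$$u_j=\frac{h\,\mathbf 1\{j=1\}+g\alpha\rho_j}{1-g}.$$
These numbers sum to $\gamma$. Let $q$ show arm 1 to the users in $\mathcal B$, and set $q_{ij}=u_j+\alpha\mathbf 1\{j=z_i\}$ for $i\in\mathcal A$. Then
$$\gamma\bar q_j=h\,\mathbf 1\{j=1\}+g(u_j+\alpha\rho_j)=u_j.$$
So $Y=V_{\mathcal A}=L=0$ at $q$.

*Step 3: niche samples are scarce.* In any profile,
$$p_i(J)=1-p_{i1}\le1-\gamma\bar p_1+d_{i1}=\alpha+\gamma(X+Y)/n+d_{i1}.$$
Summing over $\mathcal A$ and using $g\le1/2$ gives
$$X+Y\le2(\alpha m+Y+V_{\mathcal A}). \tag{17}$$
In particular,
$$\gamma m\,|\langle\rho,\bar p\rangle-\rho_1|\le\xi g(X+Y)\le\xi(\alpha m+Y+V_{\mathcal A}).$$
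Apply this bound to both $P$ and $q$ in (16), and use $\xi\le1$. With all quantities now evaluated at $P$,
$$\Delta(P)\ge\epsilon\,(L+Y+V_{\mathcal A}-2\xi\alpha m). \tag{18}$$

*Step 4: testing.* We claim that $\mathbb E[L+Y+V_{\mathcal A}]\ge\alpha m/16$. This is immediate if $\mathbb E[Y+V_{\mathcal A}]\ge\alpha m$. Otherwise (17) gives $\mathbb EX\le4\alpha m$. By Markov's inequality, the expected number of users in $\mathcal A$ with $P_i(J)>32\alpha$ is then at most $m/8$.

Claim C.1 applies with $M=32\alpha T$, because $32\epsilon^2\alpha T\le2^{-9}\delta k=\sigma k/64$. Thus $\mathbb EK\ge m-3m/4-m/8=m/8$, and (15) proves the claim.

Finally, $2\,\mathbb E\xi\le1/32$. So (18) gives $\mathbb E\Delta(P)\ge\epsilon\alpha m/32\ge\epsilon\alpha n/100$. ∎

*Proof of Lemma 4.7.* Take $m=\lfloor n/2\rfloor$, $\sigma=\delta/8$ and
$$D=(1-g+h)\eta+\epsilon g(1-1/k).$$
Since $0\le h-g\le1/n$, we have $0\le D\le1-\delta+1/n+\epsilon\le1-2\sigma$.

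In this instance the platform may withhold arm 1 entirely, so we count all exposure to it as discretionary. For $i\in\mathcal A$, let $f_{i1}=p_{i1}$, and let $f_{ij}=e_{ij}$ for $j\in J$. Let $L'=\sum_{i\in\mathcal A}\sum_{j\ne z_i}f_{ij}$, and let $V'$ be the total deficit on $\mathcal A\times J$.

*Step 1: the payoff.* The deficit of $\mathcal A$ on arm 1 is at least
$$\gamma m\bar p_1-(m-X)=\text{const}+X-g(X+Y).$$
Equality holds if $p_{i1}\le\gamma\bar p_1$ for all $i\in\mathcal A$. As in (14),
$$\sum_{i\in\mathcal A}\sum_{j\ne z_i}p_{ij}\ge L'+g(1-1/k)(X+Y)-\gamma m\sum_{j\in J}(\rho_j-1/k)\bar p_j-V',$$
with equality if $V'=0$. Combine these two bounds with (12), (13) and $\epsilon\le\eta$. The terms in $X$ cancel again, and
$$F(p)\le\text{const}-\Gamma'Y-\epsilon L'+\epsilon\gamma m\sum_{j\in J}(\rho_j-1/k)\bar p_j. \tag{19}$$
Here $\Gamma'=1-\eta(1-h+g)+\epsilon g(1-1/k)\ge\delta\ge\epsilon$. The last term of (19) is at most $\epsilon m\xi$ in absolute value.

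*Step 2: a comparison profile.* For a vector $u\ge0$ with $\sum_ju_j=\gamma$, define a profile $q(u)$ as follows.

- Users in $\mathcal B$ see arm 1.
- If $z_i\in J$, then $q_{i1}=0$, and $q_{ij}=u_j+(u_1+\alpha)\mathbf 1\{j=z_i\}$ for $j\in J$.
- If $z_i=1$, then $q_{ij}=u_j+\alpha\mathbf 1\{j=2\}$ for all $j$.

The map $u\mapsto\gamma\bar q(u)$ is a continuous self-map of a simplex, so it has a fixed point. There, (19) is an equality, $Y=0$ and $L'\le\alpha m$. Evaluating at $P$, we get
$$\Delta(P)\ge\epsilon\,(L'+Y-\alpha m-2m\xi).$$

*Step 3: testing.* For each $i\in\mathcal A$,
$$\sum_jf_{ij}\ge1-(X+Y)/n\ge1/2-Y/n.$$
Let $K'$ count the users in $\mathcal A$ with $\arg\max_jf_{ij}(P)\ne z_i$. Each of them has at least half of this mass on wrong arms, so $L'+Y\ge K'/4$.

Claim C.1 with $M=T$ gives $\mathbb EK'\ge m/4$. Since $\alpha\le1/64$ and $2\,\mathbb E\xi\le1/64$, we conclude that $\mathbb E\Delta(P)\ge\epsilon m/32\ge\epsilon n/100$. ∎

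## Appendix D. Proofs about Formulation 3 (Section 4.2)

*Proof of Lemma 4.8.* Suppose first that $\eta\le k$, and track for all $T$ rounds. Each row of $N-W$ sums to zero, and its entries are at most $1$ by Claim B.1. So $\|N-W\|_1\le2nk$. The function $F$ is $(1+2\eta)$-Lipschitz in this norm. By convexity of $\Delta$,
$$T\Delta(N/T)\le\sum_{t=1}^T\Delta(p^t)+2nk(1+2\eta),$$
and $1+2\eta\le3\lambda$.

Now suppose that $\eta>k$, so that $\lambda=k$ and all the profiles are compliant. If $T\le k(k+2)$, show arm 1 to everyone. This pays no tax and loses at most $nk(k+2)$.

Otherwise, track for $T'=T-k(k+2)$ rounds, and let $W$ and $N$ be the totals at that time. The matrix $E_{ij}=W_{ij}-\gamma\bar W_j$ is nonnegative. Its row sums are $\alpha T'$ and its column averages are $\alpha\bar W_j$.

Let $r=(\lceil\alpha T'\rceil-k)_+$. Round $E$ down, and then decrease entries as needed, to obtain an integer matrix $0\le E'\le E$ with all row sums equal to $r$. Each row loses at most $k$ in total, so $E'_{ij}\ge E_{ij}-k$.

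Choose integers $a_j\ge\gamma\bar W_j+k+1$ with sum $T-r$. This is possible because $\gamma T'+k(k+2)\le T-r$. Put $N'_{ij}=a_j+E'_{ij}$. The rows of $N'$ sum to $T$, and $N'_{ij}\ge W_{ij}+1\ge N_{ij}$. The remaining rounds can therefore be used to reach exactly the counts $N'$.

These counts are compliant, since
$$\gamma\bar N'_j\le\gamma a_j+\alpha\gamma\bar W_j\le a_j\le N'_{ij}.$$
So no tax is paid, and
$$TF(N'/T)=\langle\mu,N'\rangle\ge\langle\mu,W\rangle=\sum_{t=1}^{T'}F(p^t).$$
Since $\max_qF(q)\le n$, we obtain $T\Delta(N'/T)\le\sum_{t=1}^{T'}\Delta(p^t)+nk(k+2)$. Finally, $k+2\le6\lambda$. ∎
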